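\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pth}{P^\theta}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Id}{Id}
\numberwithin{equation}{section}

\title{Kalman Filter Efficiency on Oscillators\\ as a Flatness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the joint extended Kalman filter, or equivalently the online natural gradient over real-time recurrent learning, learns a differential equation with a stable limit cycle at the Cram\'er--Rao rate. The answer depends on the parameterization, through the level sets of the frequency in parameter space.

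If these level sets are flat, the filter is locally convergent and Fisher-efficient, although the system never forgets its initial state. Flatness can always be obtained by a change of parameters.

If they are curved, then for almost every true trajectory the error is almost surely not $O(t^{-\nu})$ for any $\nu>1/4$. With two parameters, the filter converges to the true trajectory with probability zero. This holds for an exact, observable model, for every initialization and every noise level.
\end{abstract}

Amari's natural gradient \cite{Ama98} is recommended on two grounds: it is asymptotically insensitive to the parameterization of the model, and it is \emph{Fisher-efficient}, meaning that it attains the Cram\'er--Rao bound asymptotically. Ollivier \cite{Oll18} proved that its online version is an extended Kalman filter. For a recurrent model, he identified the joint filter on state and parameter with a natural gradient built on real-time recurrent learning (RTRL). He also proposed to use these identities to transfer proofs of efficiency.

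For recurrent models, the question is then whether the joint filter, given an exact model and a good initialization, attains the Cram\'er--Rao bound. There is a good reason to expect so: when linearized along the true trajectory, the covariance recursion of the filter is exactly the recursion satisfied by that bound \cite{Tay79}. However, the convergence theorems available for RTRL only cover systems that forget their initial state.

The simplest robust systems that do not forget are \emph{oscillators}, that is, differential equations with a stable periodic orbit. They include spiking neurons, chemical clocks, and recurrent networks that generate rhythms. We answer the question for this class, with any number of state variables and with partial observations. The answer is governed by the frequency $\omega(\theta)$ of the orbit as a function of the parameter $\theta$ (Table~\ref{tab}).

For instance, consider the Stuart--Landau oscillator
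\begin{equation}\label{eq:SL}
\dot z=(a-|z|^2)\,z+\mathrm{i}\,b\,|z|^2z,\qquad z\in\mathbb C\setminus\{0\},\quad a,b>0,
\end{equation}
with $z$ observed in Gaussian noise. Its frequency is $ab/2\pi$. The filter on $(z,\ln a,\ln b)$ is locally Fisher-efficient (Theorem~\ref{thm:flat}). The filter on $(z,a,b)$ converges to the truth with probability zero, for almost every true value, however small the noise and the initial error (Theorem~\ref{thm:curved}). So both properties of the natural gradient can fail for recurrent models, and a change of parameters restores efficiency.

\begin{table}[h]
\small\centering
\begin{tabular}{ll}
\hline
Level sets of $\omega$ & Behavior of the joint filter\\
\hline
Flat, any dimension & Locally efficient: rate $t^{-1/2}$, and $t^{-3/2}$ on the frequency\\
Curved, any dimension & The error is not $O(t^{-\nu})$ for any $\nu>1/4$\\
Curved, two parameters & The error does not tend to $0$\\
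\hline
\end{tabular}
\caption{Geometry of the frequency vs behavior of the filter. The last two lines hold almost surely, for almost every true trajectory.}
\label{tab}
\end{table}

\paragraph*{Related work.}
Mass\'e and Ollivier \cite{MO20} prove local convergence of RTRL and of preconditioned variants, assuming that products of state Jacobians along the target trajectory are contracting. This excludes every limit cycle. The analysis of RTRL in \cite{LSS25} also rests on geometric forgetting. Static filters are studied in \cite{VW21}. The correspondence of \cite{Oll18} is extended to general dynamics in \cite{Oll19}, which notes that it does not yield a convergence proof. To our knowledge, Theorem~\ref{thm:flat} is the first efficiency result for RTRL or the joint filter on a general class of non-contracting nonlinear systems. The rate $t^{-3/2}$ is classical for batch estimation of a frequency \cite{Wal71}.

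On the filtering side, \cite{RGYU99} gives bounded errors under two-sided bounds on the covariance; this does not address convergence of the error to $0$. Ljung \cite{Lju79} showed that the joint filter may be biased or divergent on stable linear stochastic systems, because it neglects the dependence of the Kalman gain on the parameter. The failure found here has a different cause, and occurs without process noise.

The closest idea is that of \emph{spurious information}: by changing its linearization point, a filter may gain information that is not in the data. This is well known in simultaneous localization and mapping, where the covariance is proved to shrink along unobservable directions \cite{JU01,HMR10}, and where other error coordinates remove the effect \cite{BB15}. Related effects are described for observable systems in \cite{HR13}, and the role of coordinates is familiar from bearings-only tracking \cite{AH83}. We borrow this idea. These works mainly concern overconfidence of the reported covariance. Our theorems concern the estimate itself, on observable systems, and give the condition that separates efficiency from failure. We also use a variant of Le Cam's principle that superefficiency occurs only on null sets \cite{LeC53}.

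\paragraph*{Perspectives.}
Several questions are left open. With three or more parameters and general curved level sets, we prove the loss of at least half the exponent, but not inconsistency. The positive result is local. We treat Gaussian observation noise and no fading memory, which corresponds to the learning rate $1/t$; it would be useful to know which larger learning rates restore consistency. Finally, in conservative systems such as the Kepler problem, the frequency is a function of the state. A similar obstruction is plausible there, but our proof does not cover it.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the filter and the class of systems. Section~\ref{sec:flat} gives a heuristic argument, then states and proves the result in the flat case. Section~\ref{sec:curved} treats the curved case. The Appendix recalls the construction of phase coordinates.

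\section{Problem setting, Kalman filter, oscillators}
\label{sec:setting}

\subsection{Problem setting}

Let $\dot z=V(z,\theta)$ be a smooth differential equation with state $z\in\R^n$ and parameter $\theta\in\R^p$, whose solutions exist for all positive times. Let $\Phi$ be its time-one map. We write $s=(z,\theta)$ and $f(s)=(\Phi(z,\theta),\theta)$, so that $f$ is a diffeomorphism onto an open set. The true trajectory $s_t^*=(z_t^*,\theta^*)$ and the observations are
\begin{equation}
s^*_{t+1}=f(s^*_t),\qquad y_t=h(s^*_t)+\sigma\xi_t,\qquad t\ge0,
\end{equation}
where $h$ is smooth, $\sigma>0$, and the $\xi_t$ are independent standard Gaussian vectors.

\paragraph*{General notation.}
Gradients are row vectors, and $|\cdot|$ is the Euclidean or operator norm. Superscripts denote components of a vector, rows of a Jacobian or gain, and diagonal blocks of a covariance. Positive constants $c,C$ may change from line to line. For a given $s_0^*$, a quantity at time $t$ is \emph{predictable} if it is determined by $y_0,\dots,y_{t-1}$. We will use the exponential martingale inequality: for predictable row vectors $b_u$ with $\sum|b_u|^2\le1$,
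\begin{equation}\label{eq:subg}
\Pr\Big(\sup_t\Big|\sum_{u\le t}b_u\xi_u\Big|\ge r\Big)\le2e^{-r^2/2}.
\end{equation}

\subsection{The joint Kalman filter}

\begin{defi}[Joint extended Kalman filter]
The filter starts with $s_0\in\R^{n+p}$ and a positive definite matrix $P_0$. Its estimate of $s_t^*$ before observing $y_t$ is $s_t=(z_t,\theta_t)$, with covariance $\sigma^2P_t$. With $H_t=Dh(s_t)$, the observation step is
\[
K_t=P_tH_t^\top(\Id+H_tP_tH_t^\top)^{-1},\quad \delta_t=K_t(y_t-h(s_t)),\quad P_t^+=(\Id-K_tH_t)P_t.
\]
With $F_t=Df(s_t+\delta_t)$, the transition step is
\[
s_{t+1}=f(s_t+\delta_t),\qquad P_{t+1}=F_tP_t^+F_t^\top.
\]
\end{defi}

Since $(P_t^+)^{-1}=P_t^{-1}+H_t^\top H_t$, an induction gives
\begin{equation}\label{eq:XS}
P_t=X_tS_t^{-1}X_t^\top,\qquad X_t:=F_{t-1}\cdots F_0,\qquad S_t:=P_0^{-1}+\sum_{u<t}X_u^\top H_u^\top H_uX_u .
\end{equation}
This is the correspondence of \cite[\S3.2]{Oll18}, with the initial state included in the parameter. The matrix $X_t$ is the RTRL gradient, and $S_t$ is the online Fisher matrix up to normalization. All results below thus apply to natural gradient RTRL with state correction.

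The $\theta$-component of $X_tv$ is $v^\theta$ at all times. Hence $\Pth_t$ is non-increasing, and for every row vector $\alpha\in\R^p$,
\begin{equation}\label{eq:var}
\alpha\Pth_t\alpha^\top=\max\{(\alpha v^\theta)^2:\ v^\top S_tv\le1\}.
\end{equation}
Moreover $P_t-P_t^+\ge K_tK_t^\top$, so the current variance bounds all future gains:
\begin{equation}\label{eq:gains}
\sum_{u\ge t}|\alpha K_u^\theta|^2\le\alpha\Pth_t\alpha^\top .
\end{equation}

\subsection{Oscillators}
\label{sec:osc}

A linearly stable periodic orbit persists under small changes of $\theta$, and its frequency $\omega(\theta)$, the inverse of its period, is smooth.

\begin{defi}[Regular, flat and curved points]
An initial condition $s^\circ=(z^\circ,\theta^\circ)$ is \emph{regular} if:
\begin{enumerate}
\item its trajectory tends to a nonconstant, linearly stable periodic orbit;
\item $\nabla\omega(\theta^\circ)\ne0$;
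\item (observability) for some $L$, the map $s\mapsto(h(f^j(s)))_{0\le j<L}$ has an injective differential at every point of this orbit.
\end{enumerate}
A regular point is \emph{flat} if the level sets of $\omega$ near $\theta^\circ$ are pieces of affine hyperplanes, not necessarily parallel. It is \emph{curved} if the Hessian of $\omega$ at $\theta^\circ$, restricted to $\ker\nabla\omega(\theta^\circ)$, is nonzero.
\end{defi}

These three conditions are open. A regular point is flat exactly when it has a neighborhood without curved points. If $V$ is analytic then so is $\omega$. In that case, in each connected component of the regular set, either all points are flat or almost all are curved.

Near the periodic orbit of a regular point there is a smooth \emph{phase chart} $\chi=(\phi,\rho,\theta)$, with $\phi\in\R/\mathbb Z$ and $\rho\in\R^{n-1}$, in which $f$ reads
\begin{equation}\label{eq:normal}
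(\phi,\rho,\theta)\mapsto(\phi+\omega(\theta),\,B(\phi,\rho,\theta),\,\theta),\qquad B(\phi,0,\theta)=0,\quad|\partial_\rho B|\le\kappa<1
\end{equation}
(see the Appendix). In particular $\partial_\phi B$ and $\partial_\theta B$ are $O(|\rho|)$.

We fix $t_1\ge1$ such that, from time $t_1$ on, all trajectories starting near $s^\circ$ lie in this chart, at points where the differential in condition 3 is uniformly injective. After a rotation of $\R^p$, we assume that $\nabla\omega(\theta^\circ)$ points along the last axis. We denote by $\gamma$ the first $p-1$ coordinates of $\theta$. Then $(\omega,\gamma)$ is a chart near $\theta^\circ$.

\section{Learning an oscillator: the flat case}
\label{sec:flat}

\subsection{Why the level sets matter: heuristics}

The phase at time $t$ is $\phi_0+t\omega(\theta)$. So $t$ observations carry information of order $t^3$ across the level sets of $\omega$, and of order $t$ along them.

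RTRL replaces the gradient $t\nabla\omega(\theta)$ of the phase with $\sum_{u<t}\nabla\omega(\theta_u)$. Suppose that, between times $t$ and $2t$, the estimate moves by $D$ along a level set. If this set is flat, the direction of $\nabla\omega$ does not change. If it is curved, this direction turns by about $D$, and the filter records information of order $t^3D^2$ \emph{along} the level set. For an efficient estimator $D$ is of order $t^{-1/2}$, which gives $t^2$ instead of $t$.

This spurious information slows the filter down. By \eqref{eq:gains}, with variance $t^{-3}D^{-2}$ and prediction errors $o(1)$, it can only move by $o(t^{-1}D^{-1})$ in $t$ steps. So $D=o(t^{-1/2})$. An estimate that settles faster than the statistical rate must settle on a wrong value.

This argument is only a guide. It ignores the state correction, and it assumes that information arrives at a regular pace, whereas it may come in bursts.

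\subsection{Statement of the result, flat case}

Let $\Sigma_t$ be the Cram\'er--Rao bound for $\theta$, namely, the $\theta$-block of the inverse Fisher matrix of $(y_0,\dots,y_{t-1})$ with respect to $s_0^*$.

\begin{thm}[Flat level sets give efficiency]\label{thm:flat}
Let $s^\circ$ be flat, and fix $P_0$ and $\sigma_0>0$. For all $s_0$ and $s_0^*$ close enough to $s^\circ$, and all $\sigma\le\sigma_0$, the following holds with positive probability:
\begin{gather*}
s_t-s_t^*=O\big(\sqrt{\ln t/t}\big),\qquad \omega(\theta_t)-\omega(\theta^*)=O\big(\sqrt{\ln t/t^3}\big),\\
\Sigma_t^{-1/2}(\theta_t-\theta^*)=Z_t+O(t^{-0.3}),\qquad \Sigma_t^{-1/2}(\sigma^2\Pth_t)\Sigma_t^{-1/2}\to\Id,
\end{gather*}
where each $Z_t$ is a standard Gaussian vector, linear in the noise. This probability tends to $1$ when $s_0,s_0^*\to s^\circ$ and $\sigma\to0$.
\end{thm}

In particular, if $s_0$ is flat and $s_0^*$ is drawn from the prior $\mathcal N(s_0,\sigma^2P_0)$, the filter is efficient with probability tending to $1$ as $\sigma\to0$.

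The proof only involves a neighborhood of the true trajectory, so local changes of parameters are allowed. Thus \emph{every} regular point becomes flat, and the filter efficient, once the frequency or the period is used as one of the parameters. This change is computed from the model alone, and the state variables need not be changed.

\subsection{Proofs for the flat case}

All constants are uniform over $s_0^*$ near $s^\circ$ and $\sigma\le\sigma_0$. At time $t$ we use the rescaled chart
\[
\chi_t=(x,\rho),\qquad x=(\phi,w,\gamma),\qquad w=t\,\omega(\theta).
\]
In these charts the dynamics of $x$ is linear. Its value at time $u\le t$ is recovered from its value at time $t$ by the uniformly bounded map
\[
\Psi_{u,t}(\phi,w,\gamma)=\big(\phi-(1-u/t)w,\ (u/t)w,\ \gamma\big).
\]
Flatness is used only through the next lemma.

\begin{lem}[Additive updates]\label{lem:straight}
For $s$ near the periodic orbit and $d$ in a fixed small ball, the maps $d\mapsto\chi_t(s+D\chi_t(s)^{-1}d)$ have derivatives of orders $1$ to $3$ bounded uniformly in $t$ and $s$.
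\end{lem}

\begin{proof}
Since $D\chi_t(s)^{-1}$ is bounded, only the component $w$ needs an argument. View $\theta$ as a function of $(\omega,\gamma)$, and let $G(a,b)=\omega(\theta+\partial_\omega\theta\,a+\partial_\gamma\theta\,b)-\omega(\theta)$. By flatness $G(0,b)=0$, so $G=aG_1$ with $G_1$ smooth. The increment of $w$ is $tG(d^w/t,d^\gamma)=d^wG_1(d^w/t,d^\gamma)$, whose derivatives are bounded.
\end{proof}

Let $H_t^*$ be the derivative of $h\circ\chi_t^{-1}$ with respect to $x$ at $(x_t^*,0)$, and set
\[
\I_t^*=\sum_{t_1\le u<t}\Psi_{u,t}^\top H_u^{*\top}H_u^*\Psi_{u,t},\qquad q_t^*=\sigma\sum_{t_1\le u<t}\Psi_{u,t}^\top H_u^{*\top}\xi_u\ \sim\ \mathcal N(0,\sigma^2\I_t^*).
\]

\begin{lem}[Fisher matrix]\label{lem:fisher}
For large $t$ we have $ct\Id\le\I_t^*\le Ct\Id$. Parameterize trajectories by $(x_t,\rho_{t_1})$. Then the inverse Fisher matrix of $(y_0,\dots,y_{t-1})$ is $O(\sigma^2)$, and its $x$-block is $\sigma^2(\I_t^*+O(1))^{-1}$. The same holds after adding the prior information $\sigma^{-2}P_0^{-1}$ on the initial condition.
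\end{lem}

\begin{proof}
The upper bound is clear. Observability, applied to vectors tangent to $\{\rho=0\}$, gives
\[
\sum_{j<L}|H^*_{u+j}\Psi_{u+j,t}(\phi,w,\gamma)|^2\ge c\big(|\phi-(1-u/t)w|^2+|\gamma|^2\big).
\]
Summing over $u$ gives the lower bound.

By \eqref{eq:normal}, $\rho_u$ and its derivatives with respect to $(x_t,\rho_{t_1})$ decay exponentially in $u$. So, up to the factor $\sigma^{-2}$, the Fisher matrix has $x$-block $\I_t^*+O(1)$, and its other blocks are $O(1)$. Its $\rho$-block is bounded below, by observability at time $t_1$. The prior adds a bounded positive matrix. The claim follows by taking the Schur complement.
\end{proof}

Now express $P_t,H_t,K_t,\delta_t$ in the chart $\chi_t$, via $D\chi_t(s_t)$. Write $\chi_t(s_t)=(x_t,\rho_t)$ and
\[
e_t=x_t-x_t^*,\qquad\I_t=(P_t^x)^{-1},\qquad q_t=\I_te_t .
\]
We will propagate the bounds
\begin{equation}\label{eq:boot}
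|\I_t-\I_t^*|\le t^{0.9},\qquad|e_t|\le t^{-0.4},\qquad|\rho_t|\le t^{-0.9},\qquad|P_t^\rho|\le t^{-2.6}.
\end{equation}
Let $[r]$ denote a term that is linear in $\sigma\xi_t$, with predictable coefficients of size $O(r)$.

\begin{lem}[One step of the filter]\label{lem:step}
Let $t$ be large. Assume \eqref{eq:boot} and $\sigma|\xi_t|\le t^{0.01}$. Then the last two bounds of \eqref{eq:boot} hold at time $t+1$, and
\begin{align*}
\I_{t+1}&=\Psi_{t,t+1}^\top\big(\I_t+H_t^{*\top}H_t^*+[1]+O(t^{-0.4})\big)\Psi_{t,t+1},\\
q_{t+1}&=\Psi_{t,t+1}^\top\big(q_t+\sigma H_t^{*\top}\xi_t+[t^{-0.4}]+O(t^{-0.8})\big).
\end{align*}
\end{lem}

\begin{proof}
The eigenvalues of $P_t^x$ are of order $1/t$, so the off-diagonal blocks of $P_t$ and $P_t^+$ are $O(t^{-1.8})$. The $x$-columns of $H_t$ equal $H_t^*+O(t^{-0.4})$, and
\[
y_t-h(s_t)=\sigma\xi_t-H_t^*e_t+O(t^{-0.8}).
\]
Thus $\delta_t=[t^{-1}]+O(t^{-1.4})=O(t^{-0.99})$. The $x$-block of $P_t^+$ is $P_t^x-P_t^xH_t^{*\top}H_t^*P_t^x+O(t^{-2.4})$. Its inverse $\I^+$ therefore satisfies
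\[
\I^+=\I_t+H_t^{*\top}H_t^*+O(t^{-0.4}),\qquad\I^+K_t^x=H_t^{*\top}+O(t^{-0.4}),
\]
with predictable remainders. Consequently
\[
\I^+(e_t+\delta_t^x)=q_t+\sigma H_t^{*\top}\xi_t+[t^{-0.4}]+O(t^{-0.8}).
\]

The filter adds its correction in the original coordinates. By Lemma~\ref{lem:straight}, the corrected error on $x$ is $e_t+\delta_t^x+O(t^{-1.98})$. By the same lemma, expressing $P_t^+$ in the chart at the corrected point replaces it with $MP_t^+M^\top$, where $M=\Id+[t^{-1}]+O(t^{-1.4})$. This changes $\I^+$ by $[1]+O(t^{-0.4})$. Together, these two effects change the last display by $[t^{-0.4}]+O(t^{-0.8})$. The transition step acts on $x$ exactly by $\Psi_{t,t+1}^{-1}$, which gives both recursions.

Finally, \eqref{eq:normal} gives $|\rho_{t+1}|\le\kappa t^{-0.9}+Ct^{-0.99}$ and
\[
|P^\rho_{t+1}|^{1/2}\le\kappa t^{-1.3}+C(|\rho_t|+|\delta_t|)t^{-1/2}\le\kappa t^{-1.3}+Ct^{-1.4}.\qedhere
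\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $t_0$ be large. Suppose first that $s_0=s_0^*=s^\circ$ and that the noise vanishes before $t_0$. Then the filter follows the true trajectory. By \eqref{eq:XS} and Lemma~\ref{lem:fisher}, $\I_{t_0}=\I_{t_0}^*+O(1)$, while $\rho_{t_0}$ and $P_{t_0}^\rho$ are exponentially small. By continuity there is $r>0$, depending on $t_0$, with the following property. If $s_0,s_0^*$ are within $r$ of $s^\circ$, and $\sigma|\xi_u|\le r$ for all $u<t_0$, then \eqref{eq:boot} holds at $t_0$ and
\[
|\I_{t_0}-\I^*_{t_0}|+|q_{t_0}|+|q_{t_0}^*|\le C,
\]
with $C$ independent of $t_0$. This condition on the noise has positive probability, which tends to $1$ as $\sigma\to0$.

Set the bracketed terms of Lemma~\ref{lem:step} to $0$ whenever \eqref{eq:boot} fails. Consider the event that, for all $t\ge t_0$, we have $\sigma|\xi_t|\le t^{0.01}$ and
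\[
\Big|\sum\Psi_{u,t}^\top[1]\Psi_{u,t}\Big|\le t^{0.6},\quad\Big|\sum\Psi_{u,t}^\top[u^{-0.4}]\Big|\le t^{0.2},\quad\Big|\sum\sigma\Psi_{u,t}^\top H_u^{*\top}\xi_u\Big|\le t^{0.55},
\]
with sums over $t_0\le u<t$. By \eqref{eq:subg} and a union bound, its conditional probability given the first $t_0$ observations tends to $1$ uniformly as $t_0\to\infty$. On this event, if \eqref{eq:boot} holds from $t_0$ to $t-1$, then Lemma~\ref{lem:step} yields
\[
|\I_t-\I_t^*|\le Ct^{0.6},\qquad|q_t-q_t^*|\le Ct^{0.2},\qquad|q_t^*|\le Ct^{0.55}.
\]
For $t_0$ large this implies \eqref{eq:boot} at time $t$. So these bounds hold forever, and
\[
e_t=(\I_t^*)^{-1}q_t^*+O(t^{-0.8}).
\]
Almost surely $q_t^*=O(\sqrt{t\ln t})$, which gives the first two claims.

By Lemma~\ref{lem:straight} and the inverse function theorem, the $x$-component of $D\chi_t(s_t^*)(s_t-s_t^*)$ is $e_t+O(t^{-0.8})$, and $D\chi_t(s_t)D\chi_t(s_t^*)^{-1}=\Id+O(t^{-0.4})$. In the linear coordinates $D\chi_t(s_t^*)$, the matrix $\Sigma_t$ is the $(w,\gamma)$-block of $\sigma^2(\I_t^*+O(1))^{-1}$, by Lemma~\ref{lem:fisher}. Its eigenvalues are of order $\sigma^2/t$. The last two claims follow, with $Z_t$ the standardized $(w,\gamma)$-part of $(\I_t^*)^{-1}q_t^*$.
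\end{proof}

\section{Learning an oscillator: the curved case}
\label{sec:curved}

\subsection{Statement of the result, curved case}

\begin{thm}[Curved level sets make the filter fail]\label{thm:curved}
Fix any $\sigma>0$ and any initialization $(s_0,P_0)$. For Lebesgue-almost every curved point $s_0^*$, the following holds.
\begin{enumerate}
\item Almost surely, $\limsup_t t^\nu|s_t-s_t^*|=\infty$ for every $\nu>1/4$.
\item If $p=2$, or more generally if $\omega$ depends on only two coordinates of $\theta$, then
\[
\Pr(s_t-s_t^*\to0)=0.
\]
\end{enumerate}
\end{thm}

Nothing is assumed about the covariance produced by the filter. Since the exceptional set is null, drawing $s_0^*$ from the filter's own prior does not help. For analytic models, Theorems~\ref{thm:flat} and~\ref{thm:curved} together show that flatness is necessary and sufficient for local efficiency.

In example \eqref{eq:SL}, the orbit $|z|^2=a$ is linearly stable and attracts all $z\ne0$. Observability holds with $L=2$: at fixed $z$, the modulus of $\Phi$ depends only on $a$, with positive derivative, and on the orbit the derivative of $\arg\Phi$ with respect to $b$ is $a$. The level sets of $ab$ are hyperbolas in $(a,b)$ and straight lines in $(\ln a,\ln b)$.

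\subsection{Proofs for the curved case}

We show that if the filter converged, then some feature of $\theta^*$ could be estimated faster than $t^{-1/2}$. We first check that this is impossible.

Fix a curved point $s^\circ$. There are $i,k<p$ with $\partial_i\partial_k\omega(\theta^\circ)\ne0$. Define the \emph{slope} of a row vector $g$ as the ratio of its $k$-th to its $p$-th component, and let $\psi(\theta)$ be the slope of $\nabla\omega(\theta)$. In the chart $(\omega,\gamma)$ we have $|\partial\psi/\partial\gamma_i|\ge c$ near $\theta^\circ$.

Parameterize initial conditions near $s^\circ$ by the value of $(\phi,\rho,\omega,\gamma)$ at time $t_1$, and draw $s_0^*$ uniformly in a small box $U$ in these coordinates. Countably many such boxes cover the curved points. By Fubini's theorem, it is enough to prove the two claims for this random $s_0^*$.

Let $\mathcal G_t$ be the event $\sum_{u<t}|\xi_u|\le2t\,\E|\xi_0|$. Almost surely it holds for all large $t$.

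\begin{lem}[No superefficiency]\label{lem:super}
Let $\tau\ge1$ be a random time such that $\{\tau=t\}$ depends only on $y_0,\dots,y_{t-1}$. Let a number $r$ and a unit row vector $\alpha\in\R^{p-1}$ be functions of $y_0,\dots,y_{\tau-1}$. For every $\eps>0$,
\[
\Pr\big(\tau<\infty,\ \mathcal G_\tau,\ |\psi(\theta^*)-r|\le\eps\tau^{-1/2}\big)\le C\eps,
\]
and the same holds with $\alpha\gamma^*$ in place of $\psi(\theta^*)$. The constant does not depend on $\tau,r,\alpha$.
\end{lem}

\begin{proof}
Let $U'$ be a slightly larger box, and let $\mathcal L_t(s)$ be the density of $y_0,\dots,y_{t-1}$ given the initial condition $s\in U'$. Varying one coordinate $\gamma_i$ leaves all phases after $t_1$ unchanged. By \eqref{eq:normal}, the first two derivatives of $h(f^u(s))$ with respect to $\gamma_i$ are then bounded uniformly in $u$.

Let $s\in U$, and let $s\pm d$ denote the shifts of $\gamma_i$ by $\pm d$. If $\mathcal G_t$ holds for $s$ and the observations, then
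\[
\ln\mathcal L_t(s+d)+\ln\mathcal L_t(s-d)-2\ln\mathcal L_t(s)\ge-Ctd^2 .
\]
For $0\le d\le ct^{-1/2}$ this gives $\mathcal L_t(s)\le C(\mathcal L_t(s+d)+\mathcal L_t(s-d))$. Integrating over $d$, we find that $\mathcal L_t(s)$ is at most $C\sqrt t$ times the integral of $\mathcal L_t$ over the $\gamma_i$-line through $s$ in $U'$.

Now fix observations for which $\tau=t$. Choose $i$ such that the derivative of $\psi$ (or of $\alpha\gamma$) with respect to $\gamma_i$ is bounded away from $0$. On each $\gamma_i$-line, the points where this function is within $\eps t^{-1/2}$ of $r$ have total length at most $C\eps t^{-1/2}$. So the integral of $\mathcal L_t$ over those $s\in U$ for which the event holds is at most $C\eps\int_{U'}\mathcal L_t$. Integrate over the observations in $\{\tau=t\}$ and sum over $t$.
\end{proof}

\paragraph*{The filter on the event of convergence.}
Let $E=\{s_t-s_t^*\to0\}$. The remaining lemmas hold for each fixed $s_0^*$, almost surely on $E$, and for large times. Constants may depend on the realization. The predictable coefficients that occur below are eventually bounded on $E$ by deterministic constants. When applying martingale results, we replace them with $0$ whenever they exceed these bounds.

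On $E$ we have $\delta_t\to0$, by continuity of $f^{-1}$. We express $X_t,P_t,H_t,K_t,\delta_t$ in the phase chart, via $D\chi(s_t)$. This does not affect $S_t$ or $\Pth_t$. Then $X_{t+1}=A_tX_t$, where $A_t$ is a smooth function of $(s_t,\delta_t)$. By \eqref{eq:normal},
\begin{equation}\label{eq:A}
A_t=\begin{pmatrix}1&0&\nabla\omega(\theta_t)\\O(|\rho_t|)&\partial_\rho B&O(|\rho_t|)\\0&0&\Id\end{pmatrix}+\Gamma_t(\delta_t)+O(|\delta_t|^2).
\end{equation}
Here $\Gamma_t$ is linear, bounded and predictable, and the last two terms have zero $\theta$-rows. Also,
\begin{equation}\label{eq:delta}
\delta_t=\sigma K_t\xi_t+o(|P_t|),\qquad|K_t|\le C|P_t|,\qquad|P_{t+1}|\le C|P_t|.
\end{equation}

\begin{lem}[Consequences of observability]\label{lem:obs}
On $E$ we have $P_t\to0$, and
\begin{gather}
\sum_{u\le t}|X_uv|^2\le C\,v^\top S_tv\quad\text{for all }v,\qquad|\Pth_t|\le C/t,\label{eq:energy}\\
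X_tS_{t+L}^{-1}X_t^\top\le P_t-cP_t^2,\qquad\ln\det S_{t+L}-\ln\det S_t\ge c|P_t|.\label{eq:decr}
\end{gather}
\end{lem}

\begin{proof}
Given the past, $|\delta_t|\ge\sigma|K_t|/2$ with probability at least $1/2$. By the conditional Borel--Cantelli lemma, $\delta_t\to0$ forces $K_t\to0$. Since $H_tK_t=\Id-(\Id+H_tP_tH_t^\top)^{-1}$, we get $H_tP_tH_t^\top\to0$. By \eqref{eq:XS} this means $S_{t+1}\le(1+o(1))S_t$.

Over $L$ steps, the Jacobians used by the filter differ by $o(1)$ from those along the true trajectory. So observability gives
\[
cX_t^\top X_t\le S_{t+L}-S_t\le o(1)S_t .
\]
Hence $P_t\to0$. Summing the left inequality gives \eqref{eq:energy}, as $|X_uv|\ge|v^\theta|$. The left inequality also gives $X_tS_{t+L}^{-1}X_t^\top\le(P_t^{-1}+c\Id)^{-1}$ and $\det S_{t+L}\ge\det S_t\det(\Id+cP_t)$, which imply \eqref{eq:decr}.
\end{proof}

Call $\sum_{t\in I}|P_t|$ the \emph{weight} of a time interval $I$. In statements about intervals of weight at most $W$, the notation $o(1)$ is uniform over such intervals as their left endpoint tends to infinity, for fixed $W$. Let $\eta_t=|\delta_t|+|\rho_t|$.

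\begin{lem}[The corrections average out]\label{lem:noise}
On $E$ we have $\sum_t|P_t|^4<\infty$. On intervals $I$ of weight at most $W$,
\[
\sum_I\eta_t\le C_W,\qquad\sum_I|\delta_t|^2=o(1),\qquad\sum_I\Gamma_t(\delta_t)=o(1).
\]
\end{lem}

\begin{proof}
Call a sequence \emph{negligible} if, for every $\eps>0$, its partial sums up to any time $T$ are at most $C_\eps+\eps\sum_{t\le T}|P_t|^4$. For the first claim it is enough to show that $|P_t|^4$ is negligible. Let $\mu_t=P_t^\phi$, so that $|P_t|\le\mu_t+|P_t^\rho|+C/t$.

By \eqref{eq:A}, $|P^\rho_{t+1}|^{1/2}\le\kappa|P_t^\rho|^{1/2}+o(|P_t|^{1/2})$. By convexity $|P_{t+1}^\rho|^4\le\kappa|P_t^\rho|^4+o(|P_t|^4)$, so $|P_t^\rho|^4$ is negligible.

Let $\ell$ be the first row of $A_{t+L-1}\cdots A_t$. By \eqref{eq:decr}, $\mu_{t+L}\le\ell(P_t-cP_t^2)\ell^\top$. By \eqref{eq:A},
\[
\ell=(1,0,O(1))+\sum_{j<L}\big(\Gamma^\phi_{t+j}(\delta_{t+j})+O(|\delta_{t+j}|^2)\big)A_{t+j-1}\cdots A_t .
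\]
Set $\Xi_t=1+\sum_{j<L}|\xi_{t+j}|$. Using \eqref{eq:delta}, we obtain $\mu_{t+L}\le\mu_t+\Delta_t$, where $\Delta_t=O(|P_t|)$ and
\[
\Delta_t=-c\mu_t^2+|P_t|^2\sum_{j<L}b_{t,j}\xi_{t+j}+o(|P_t|^2)\,\Xi_t+O(|P_t|^{1/2}t^{-1/2}).
\]
Here $b_{t,j}$ is bounded and predictable at time $t+j$. Since $\mu_{t+L}^3\le\mu_t^3+3\mu_t^2\Delta_t+C|P_t|\Delta_t^2$, we get, with other such coefficients $b'_{t,j}$,
\[
3c\mu_t^4\le\mu_t^3-\mu_{t+L}^3+|P_t|^4\sum_{j<L}b'_{t,j}\xi_{t+j}+o(|P_t|^4)\,\Xi_t^2+C|P_t|^{5/2}t^{-1/2}.
\]
The difference of cubes telescopes. The next two terms are negligible by the strong law for martingales. The last one is at most $\eps|P_t|^4+C_\eps t^{-4/3}$ by Young's inequality. So $\mu_t^4$ is negligible, and $\sum|P_t|^4<\infty$.

The rest is a standard argument from stochastic approximation (compare \cite[Prop.~4.2]{Ben99}). Let $\zeta_t$ be martingale differences with bounded conditional eighth moments. Truncate $|P_t|$ at $1$, and stop when $\sum|P_t|^4$ exceeds an arbitrary constant. Cut time into consecutive blocks, ending each block when its weight reaches $1$. By the Burkholder and H\"older inequalities, on each block
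\[
\E\max_T\Big|\sum_{t\le T}|P_t|\zeta_t\Big|^8\le C\,\E\Big(\sum|P_t|^2\zeta_t^2\Big)^4\le C\,\E\sum|P_t|^5.
\]
These bounds are summable over blocks, so the block maxima tend to $0$. (If a block never ends, the martingale converges.) Hence $\sum_I|P_t|\zeta_t=o(1)$ on intervals of weight at most $W$.

Apply this to $|\xi_t|-\E|\xi_t|$ and to the entries of $\Gamma_t(K_t\xi_t)/|P_t|$. With \eqref{eq:delta}, this gives $\sum_I|\delta_t|\le C_W$ and $\sum_I\Gamma_t(\delta_t)=o(1)$. The other claims follow from $\delta_t\to0$ and $|\rho_{t+1}|\le\kappa|\rho_t|+C|\delta_t|$.
\end{proof}

The next lemma is the source of the spurious information. The filter gains information of order $m^3$ in the direction of the gradient of $\omega$ that it used during \emph{any} $m$ consecutive steps of bounded weight.

\begin{lem}[RTRL gradient of the phase]\label{lem:phase}
On $E$, let $I=[a,b]$ have weight at most $W$ and length $m=b-a\ge2$. There are numbers $w_u=1+o(1)$ such that, for all $v$ and all $t\in I$,
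\begin{gather}
\Big|X_t^\phi v-X_a^\phi v-\sum_{a\le u<t}w_{u+1}\nabla\omega(\theta_u)v^\theta\Big|\le o(1)\max_{u\in I}|X_uv|+C_W|v^\theta|,\label{eq:Xphi}\\
|X_t^\rho v|\le\kappa^{t-a}|X_a^\rho v|+o(1)\max_{u\in I}|X_uv|.\label{eq:Xrho}
\end{gather}
Moreover, some convex combination $g$ of the $\nabla\omega(\theta_u)$, $u\in I$, satisfies
\begin{equation}\label{eq:info}
g\Pth_bg^\top\le C_W\,m^{-3}.
\end{equation}
\end{lem}

\begin{proof}
The bound \eqref{eq:Xrho} follows directly from \eqref{eq:A}. Let $\bar A_u$ be the $(\phi,\rho)$-block of $A_u$. Define row vectors $(w_u,\beta_u)$ backwards, by $(w_b,\beta_b)=(1,0)$ and $(w_u,\beta_u)=(w_{u+1},\beta_{u+1})\bar A_u$.

At each step, $|w_u|+|\beta_u|$ is multiplied by at most $1+C\eta_u$. So it is bounded by $C_W$, by Lemma~\ref{lem:noise}. Then $|\beta_u|\le\kappa|\beta_{u+1}|+C_W|\delta_u|$, so $\beta_u=o(1)$. Finally,
\[
w_u=\big(1+\Gamma_u(\delta_u)_{11}+O(|\delta_u|^2)\big)w_{u+1}+o(\eta_u).
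\]
By Lemma~\ref{lem:noise}, the product of these factors over any subinterval is $1+o(1)$. Hence $w_u=1+o(1)$.

Let $Y_u=w_uX_u^\phi v+\beta_uX_u^\rho v$. By construction,
\[
Y_{u+1}-Y_u=\big(w_{u+1}\nabla\omega(\theta_u)+O(\eta_u)\big)v^\theta .
\]
Summing gives \eqref{eq:Xphi}. Now multiply instead by $k_u=\min(u-a+1,b-u)$ and sum by parts. Since $|k_u-k_{u-1}|\le1$ and $k_{a-1}=k_b=0$,
\[
\Big|\sum_{a\le u<b}k_uw_{u+1}\nabla\omega(\theta_u)v^\theta\Big|\le\sum_I|Y_u|+C_Wm|v^\theta|\le C_W\sum_I|X_uv|\le C_W\sqrt{m\,v^\top S_bv},
\]
by \eqref{eq:energy}. Divide by $\sum k_uw_{u+1}\ge cm^2$ and apply \eqref{eq:var}.
\end{proof}

We apply this at dyadic times. Let $\lambda_k$ be the weight of $[2^{k-1},2^k]$. Let $n_k$ be a unit eigenvector of $\Pth_{2^k}$ for its smallest eigenvalue, and let $\pi_k$ be its second smallest eigenvalue. Angles are taken between lines.

\begin{lem}[The covariance estimates the normal to the level set]\label{lem:normal}
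On $E$ we have $\sum_{k\le J}\lambda_k\le CJ$, and
\begin{equation}\label{eq:angle}
\angle\big(n_j,\nabla\omega(\theta^*)\big)\le C\sum_{k\ge j}(1+\lambda_k)^{3/2}\,2^{-3k/2}\,\pi_{k+1}^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Lambda_T$ be the weight of $[0,T]$, and fix $W$. From some large time up to $T$, cut time into intervals that share their endpoints and have weight in $[W/2,W]$, the last one being possibly lighter. Their number is $N\le1+4\Lambda_T/W$. On each of them, \eqref{eq:Xphi} and \eqref{eq:Xrho} give
\[
\max_I|X_u|\le3|X_a|+C_W(b-a).
\]
So $|X_u|\le C_W3^NT$ for $u\le T$. By \eqref{eq:decr} and \eqref{eq:XS},
\[
\Lambda_T\le C+C\ln\det S_T\le C(\Lambda_T/W+\ln T)+C_W,
\]
with $C$ independent of $W$. Taking $W$ large gives $\Lambda_T=O(\ln T)$, which is the first claim.

The interval $[2^{k-1},2^k]$ contains an interval of weight at most $1$ and length at least $c2^k/(1+\lambda_k)$. By \eqref{eq:info}, there are row vectors $g_k\to\nabla\omega(\theta^*)$ with
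\[
g_k\Pth_{2^{k+1}}g_k^\top\le g_k\Pth_{2^k}g_k^\top\le C(1+\lambda_k)^32^{-3k}.
\]
For any $g$ we have $g\Pth_{2^k}g^\top\ge\pi_k|g|^2\sin^2\angle(g,n_k)$. As $\pi_k\ge\pi_{k+1}$, both $\angle(n_k,g_k)$ and $\angle(g_k,n_{k+1})$ are bounded by a constant times the $k$-th term in \eqref{eq:angle}. Conclude by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}, part 1]
Fix a rational $\nu\in(1/4,1/2)$ and let $\eps=\nu-1/4$. Consider the event $s_t-s_t^*=O(t^{-\nu})$, which is contained in $E$. Write $T=2^k$.

Suppose first that $\pi_k\ge T^{-2+2\eps}$ for all large $k$. By Lemma~\ref{lem:normal}, the slope of $n_k$ is then within $T^{-1/2-\eps/2}$ of $\psi(\theta^*)$ for all large $k$. By Lemma~\ref{lem:super} and the Borel--Cantelli lemma, this has probability $0$.

Suppose instead that $\pi_k<T^{-2+2\eps}$ for infinitely many $k$. In the span of two eigenvectors of $\Pth_T$ for its two smallest eigenvalues, choose measurably a unit row vector $\alpha_k$ whose last component is $0$. By \eqref{eq:gains}, $\sum_{u\ge T}|\alpha_kK_u^\theta|^2\le\pi_k$. Now
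\[
\alpha_k(\theta_{T^2}-\theta_T)=\sum_{T\le u<T^2}\alpha_kK_u^\theta\big(\sigma\xi_u+O(u^{-\nu})\big).
\]
By \eqref{eq:subg}, the noise contributes at most $k\sqrt{\pi_k}$ for large $k$. By Cauchy--Schwarz, the rest contributes $O(\sqrt{\pi_k}\,T^{1-2\nu})$. Also $\theta_{T^2}-\theta^*=O(T^{-2\nu})$. Thus, for infinitely many $k$,
\[
|\alpha_k\theta^*-\alpha_k\theta_T|\le CT^{\eps-2\nu}=CT^{-1/2-\eps}.
\]
This has probability $0$ too, by Lemma~\ref{lem:super} and the Borel--Cantelli lemma.
\end{proof}

\paragraph*{Two parameters.}
In part 2 no rate of convergence is available, so we cannot afford to lose logarithmic factors. We write the proof for $p=2$. When $\omega$ depends on two coordinates among more, the proof is the same, with $\Pth$ replaced by the corresponding $2\times2$ block, including in the definition of $n_k$ and $\pi_k$.

Define \emph{stage} $j$ as the interval $[a_j,b_j]$ of times at which $2^{-j-1}<|\Pth_t|\le2^{-j}$. Empty stages are ignored. The next lemma shows that information arrives regularly within a stage.

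\begin{lem}[Weights within a stage]\label{lem:stage}
On $E$, there is $W_0$ such that, for large $j$, the second half of any interval contained in stage $j$ has weight at most $W_0$.
\end{lem}

\begin{proof}
Fix two linearly independent unit row vectors in $\R^2$, neither proportional to $\nabla\omega(\theta^*)$. One of them, $\alpha$, satisfies $\alpha\Pth_t\alpha^\top\ge c2^{-j}$ at $t=b_j$, hence throughout the stage. Extend $\alpha$ by $0$ on $(\phi,\rho)$, and consider the covariance conditioned on $\alpha\theta$:
\[
\tilde P_t=P_t-\frac{P_t\alpha^\top\alpha P_t}{\alpha P_t\alpha^\top},\qquad|\tilde P_t|=\max\{|X_tv|^2:\ \alpha v^\theta=0,\ v^\top S_tv\le1\}.
\]
By \eqref{eq:decr}, $c|P_t\alpha^\top|^2\le\alpha(P_t-P_{t+L})\alpha^\top$. So the sum of $|P_t-\tilde P_t|$ over the stage is bounded by a constant. It remains to show that $(t-a_j)|\tilde P_t|$ is bounded on the stage, uniformly in large $j$.

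We use a point-picking argument, as in geometric analysis. Choose a large $R$, then a much larger $R'$, and then take $j$ large. Suppose that the maximum of $(t-a_j)|\tilde P_t|$ over the stage is at least $R'$, and is attained at $t=b$. Set $M^2=|\tilde P_b|$, $m=\lceil R/M^2\rceil$ and $I=[b-m,b]$. Then $m\le(b-a_j)/2$. By maximality $|\tilde P_t|\le2M^2$ on $I$, so $I$ has weight at most $W=6R+C$.

Take $v$ with $\alpha v^\theta=0$, $v^\top S_bv=1$ and $|X_bv|=M$. As $S_t$ is non-decreasing, $|X_tv|\le\sqrt2M$ on $I$. By \eqref{eq:energy}, $|v^\theta|\le Cb^{-1/2}\le CM/\sqrt{R'}$. Since $m\to\infty$ with $j$, \eqref{eq:Xrho} gives $X_b^\rho v=o(M)$. Hence $|X_b^\phi v|\ge0.9M$.

The vector $v^\theta$ lies on one of two fixed lines transverse to $\ker\nabla\omega(\theta^*)$. So $\nabla\omega(\theta_u)v^\theta=(1+o(1))\nabla\omega(\theta^*)v^\theta$. Then \eqref{eq:Xphi} at $t=b$ shows that $m|\nabla\omega(\theta^*)v^\theta|=O(M)$. Applied to all $t\in I$, it shows that $X_t^\phi v$ is within $M/100$ of an affine function of $t$. On a long interval, the mean square of an affine function is at least $1/5$ of its square at an endpoint. Therefore
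\[
\sum_I|X_tv|^2\ge mM^2/10\ge R/10 .
\]
For $R$ large this contradicts \eqref{eq:energy}.
\end{proof}

\begin{lem}[The filter freezes]\label{lem:freeze}
On $E$ we have $\psi(\theta_t)-\psi(\theta^*)=o(|\Pth_t|^{1/4})$.
\end{lem}

\begin{proof}
By \eqref{eq:gains}, the sum of $|K_u^\theta|^2$ from the first time when $|\Pth_u|\le2^{-j}$ is at most $2^{1-j}$. Use Cauchy--Schwarz for the prediction errors, which tend to $0$, and \eqref{eq:subg} for the noise. This gives positive numbers $\eps_j\to0$ such that, for large $j$,
\begin{equation}\label{eq:holder}
|\psi(\theta_{t'})-\psi(\theta_t)|\le2^{-j/2}\big(\eps_j\sqrt{t'-t}+j\big),\qquad a_j\le t\le t'.
\end{equation}

Let $D$ be the oscillation of $\psi(\theta_t)$ over stage $j$, attained at times $t<t'$. Suppose $D\ge16j2^{-j/2}$, and let $m=\lfloor2^jD^2/(64\eps_j^2)\rfloor$. By \eqref{eq:holder}, $\psi$ varies by at most $D/4$ over $m$ steps. So $t'-t>m$, and the intervals $[t,t+m]$ and $[t'-m,t']$ lie in the stage.

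By Lemma~\ref{lem:stage}, we may apply \eqref{eq:info} to their second halves, with $W=W_0$. We get two row vectors close to $\nabla\omega(\theta^*)$, each with variance at most $Cm^{-3}$ under $\Pth_{b_j}$. The slope of each lies in the convex hull of the values of $\psi$ on its interval, so the two slopes differ by at least $D/2$. Thus every unit row vector is a combination of these two with coefficients $O(1/D)$. It follows that
\[
2^{-j-1}\le|\Pth_{b_j}|\le Cm^{-3}D^{-2}\le C\eps_j^6\,2^{-3j}D^{-8},
\]
that is, $D\le C\eps_j^{3/4}2^{-j/4}$.

So $D=o(2^{-j/4})$ in all cases. By \eqref{eq:holder}, the single step that leaves stage $j$ is also $o(2^{-j/4})$. Summing over the stages from the current one onwards proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}, part 2]
Here $\pi_k=|\Pth_{2^k}|$. We split $E$ according to whether $4^k\pi_k$ tends to infinity.

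Suppose it does not. Then for some integer $R$ we have $4^k\pi_k\le R$ infinitely often. Fix $R$, and let $\tau_N$ be the first time $2^k\ge N$ at which this inequality holds. By Lemma~\ref{lem:freeze},
\[
\sqrt{\tau_N}\,|\psi(\theta_{\tau_N})-\psi(\theta^*)|\to0.
\]
So for every $\eps>0$, the event of Lemma~\ref{lem:super} holds at $\tau_N$ for all large $N$. By Fatou's lemma this has probability at most $C\eps$, hence $0$.

Suppose now that $4^k\pi_k\to\infty$. Let $d_j=2^{j/2}\angle(n_j,\nabla\omega(\theta^*))$. By \eqref{eq:angle} and subadditivity of the power $2/3$,
\[
d_j^{2/3}\le o(1)\sum_{k\ge j}2^{-(k-j)/3}(1+\lambda_k).
\]
Since $\sum_{k\le J}\lambda_k\le CJ$, we get $\frac1J\sum_{j\le J}d_j^{2/3}\to0$. Apply Lemma~\ref{lem:super} with $\tau=2^j$ and $r$ the slope of $n_j$. For every $\eps>0$, the proportion of $j\le J$ for which its event holds tends to $1$. But the expectation of this proportion is at most $C\eps$. By Fatou's lemma, this case also has probability $0$. Hence $\Pr(E)=0$.
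\end{proof}

{\small
\appendix
\section{Appendix: reminder on the asymptotic phase}

The chart \eqref{eq:normal} is classical, and the level sets of $\phi$ are known as isochrons \cite{Guc75}. We recall its construction, with parameters.

By the implicit function theorem applied to a return map, the periodic orbit and its frequency depend smoothly on $\theta$. The normal bundle of these orbits is oriented over a circle times a ball, hence trivial. By linear stability, it carries an inner product for which $Df$ is a strict contraction. An orthonormal frame then provides tubular coordinates $(\phi_0,\rho,\theta)$ with the following properties. The orbits are $\{\rho=0\}$, the angle $\phi_0$ moves along them at constant speed $\omega(\theta)$, and $|\partial_\rho(\rho\circ f)|\le\kappa<1$ nearby.

The function $r=\phi_0\circ f-\phi_0-\omega$ vanishes on $\{\rho=0\}$. Set
\[
\phi=\phi_0+\sum_{k\ge0}r\circ f^k .
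\]
Along a trajectory, $Df$ is block triangular up to exponentially small terms, with diagonal blocks $1$, a contraction, and $\Id$. By induction on the order, all derivatives of $\phi_0\circ f^k$ grow at most polynomially in $k$, and those of $\rho\circ f^k$ decay exponentially. So the series converges with all its derivatives, and $\phi\circ f=\phi+\omega$. Since $\phi=\phi_0$ on $\{\rho=0\}$, the map $(\phi,\rho,\theta)$ is still a chart near the orbits, and the normal derivative of $f$ on them is unchanged. Shrinking the neighborhood and increasing $\kappa$ slightly gives \eqref{eq:normal}.

}

\end{document}
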